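# One Parameter per Example: The Exact Threshold for NP-Hardness of Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with $N$ parameters can be fit exactly to $N$ examples in polynomial time. We prove that doing so with $N-1$ parameters is NP-hard under randomized reductions. This holds even when the inputs are in general position and the labels come from a shallow ReLU network with only $N^{1-\gamma}$ parameters. The learner may use any architecture up to any fixed polynomial size, with arbitrary depth, weight sharing, attention or sigmoidal activations. The result covers every polynomial relation $N\approx d^\alpha$, $\alpha>1$, between sample size and input dimension. It implies that the width $2\lceil N/(d+1)\rceil$ attained by Matena and Raffel is within a factor of about two of the best that an efficient algorithm can guarantee, even on highly compressible data. We also show that the same threshold applies to labels produced by a sum of just two ReLUs.

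## 1 Introduction

Neural networks are often given more parameters than there are training examples. Part of the reason appears to be computational: a small network that fits the data may exist, but a large one is easier to find. Theory supplies hardness results for small networks and algorithms for large ones. It has said much less about where one regime ends and the other begins.

Matena and Raffel (2022) place the two regimes side by side. They describe the training of a shallow ReLU network as a search over the vertices of a zonotope generated by the inputs. They point out that earlier NP-hardness reductions use degenerate inputs, and that the optimal loss can jump when the degeneracy is perturbed away. Hardness in general position therefore needs its own argument. They also show how to select, in polynomial time, a vertex that fits any $N$ examples in general position in $\mathbb R^d$ with $2\lceil N/(d+1)\rceil$ hidden units.

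Their selection rule never looks at the labels. It spends as many parameters on the output of a tiny network as on pure noise. Can an efficient algorithm do better when a much smaller network is promised to exist? We show that, in the worst case, it cannot get even one parameter below the number of examples.

Our contributions are the following.

- We locate the threshold exactly. Interpolation with $N$ parameters is easy, and interpolation with fewer is NP-hard, on data in general position that a polynomially smaller shallow ReLU network fits (Theorem 2).
- The lower bound does not depend on the architecture. On our hard instances, a model with $P$ parameters fits at most $P$ examples, for every $P$.
- We obtain the same threshold when two ReLUs fit the data and $N/d$ is almost polynomial in $d$ (Theorem 3).
- We give a general method for turning a rank gap for affine subspaces into a lower bound on real parameters, with no loss in the constant (Theorem 1).

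## 2 Interpolation and Parameter Counts

A dataset is a list $\mathcal D=\{(x_j,y_j)\}_{j=1}^N$ with $x_j\in\mathbb Q^d$ and $y_j\in\mathbb Q$, written in binary. It is in *general position* if any $d+1$ of its inputs are affinely independent. A function $f$ *fits* example $j$ if $f(x_j)=y_j$.

Let $\phi(t)=\max\{t,0\}$. A shallow ReLU network of width $m$ computes $v_0+\sum_{t=1}^m v_t\phi(\psi_t(x))$ with each $\psi_t$ affine. Rescaling makes $v_1,\dots,v_m$ equal to $\pm1$. Once these signs are chosen, the network has $m(d+1)+1$ parameters.

Our lower bounds apply to a much larger class. A *model with $P$ parameters* is a circuit whose leaves are the coordinates of $x\in\mathbb R^d$, the coordinates of $\theta\in\mathbb R^P$, and the constants $0$ and $1$. Its gates are
$$+,\quad -,\quad \times,\quad \div,\quad \exp,\quad \log,\quad t\mapsto\mathbb 1[t>0].$$
Its *size* is the number of gates. The model does not fit an example on which some gate is undefined.

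This class includes ReLU, sigmoid and softmax layers, normalization, and any pattern of weight sharing. Parameters may be arbitrary real numbers. The wiring and any constants that the circuit builds for itself are not counted as parameters. Some bound on size is therefore needed, since a large enough circuit could spell out the labels. A ReLU network of any depth with $P$ nonzero weights and biases is a model of size $O(P)$.

**Definition.** A dataset is *$s$-incompressible* if, for every $P\ge0$, no model of size at most $s$ with $P$ parameters fits more than $P$ of its examples at any value of $\theta$.

Throughout, *NP-hard* refers to randomized polynomial-time reductions from 3SAT that produce an instance of the correct kind with probability at least $0.9$.

## 3 Subspace Formalism

**Systems of subspaces.** A *system* is a list of affine subspaces
$$S_i=\{w\in\mathbb R^n: R_i^\top w=b_i\},\qquad i=1,\dots,M,$$
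with rational coefficients, none of which contains the origin. We allow $S_i$ to be empty. After eliminating, padding and negating equations, we may assume that $R_i$ has $n+1$ columns and that $b_i\ge0$.

The gradients of a shallow ReLU network are subset sums of its signed weight vectors. Accordingly, we call a system *$k$-generated* if there are $g_0,\dots,g_k\in\mathbb R^n$ such that every $S_i$ contains a point
$$g_0+\varepsilon_1g_1+\dots+\varepsilon_kg_k,\qquad \varepsilon\in\{0,1\}^k.$$
At the other extreme, we call a system *$C$-spread* if every $I\subseteq\{1,\dots,M\}$ and every choice of points $w_i\in S_i$ for $i\in I$ satisfy
$$\dim\operatorname{span}\{w_i:i\in I\}\ \ge\ C|I|/M.$$

**From systems to datasets.** The first property yields a small network, and the second yields incompressibility.

**Theorem 1.** *Suppose we are given a system with $n\le M$ and positive integers $C,L,s$ in unary, where $4\le C\le M$. In randomized polynomial time we can produce a dataset of $N=LCM$ examples in dimension $d=n+M+1$ with the following properties.*

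*(a) It is in general position with probability at least $0.99$.*

*(b) If the system is $k$-generated, a shallow ReLU network of width $4L(k+1)(1+\lceil\log_2(M+1)\rceil)$ fits it.*

*(c) If the system is $C$-spread, it is $s$-incompressible with probability at least $0.99$.*

*For $L=1$ there is also a variant in dimension $d+M$ that satisfies (c) and is fit by a sum of two ReLUs whenever the system is $1$-generated.*

*Proof sketch.* An example of type $i$ is a random combination $(R_i\xi,\ b_i^\top\xi)$ of the equations of $S_i$. Any $w\in S_i$ maps the first entry to the second. We mask the input by publishing $(R_i\xi+Ka,\ a)$, where $a$ is a random vector and $K$ is a hidden matrix with $M+1$ columns.

A model can now fit an example in two ways. It can be right by coincidence, which costs one parameter. Or it can be right on an open set of examples of that type. In the second case it must in effect know $w^\top K$ for some $w\in S_i$, and each linearly independent $w$ costs $M+1$ parameters. We use $C$ examples of each type, so spreading makes the second way no cheaper than the first. A shear that depends on the type puts the inputs in general position. Appendix B gives the full proof. ∎

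## 4 The Interpolation Threshold

### 4.1 NP-Hardness

**Theorem 2.** *For every rational $\alpha>1$ there is a $\gamma>0$ such that the following holds for every polynomial $s$. Given $N=\lceil d^\alpha\rceil$ examples in general position in $\mathbb R^d$, it is NP-hard to distinguish between these cases.*

- *Yes: a shallow ReLU network with at most $N^{1-\gamma}$ weights and biases fits every example.*
- *No: the dataset is $s(N)$-incompressible. In particular, no model of size at most $s(N)$ with fewer than $N$ parameters fits it.*

*Proof sketch.* Encode an assignment to $h$ Boolean variables by its interpolating polynomial $Q$. We form an affine space of moment matrices whose columns are indexed by the products $Q(p)^aQ(p')^b$ with $a,b\le h^2$. A satisfying assignment gives a rank-one matrix whose right factor has integer entries of $O(h^3\log h)$ bits.

Conversely, rank at most $h^4$ forces algebraic relations among the values of $Q$, and such relations are impossible for an unsatisfiable formula. Multiplying the matrices by random vectors then gives a system that is either $O(h^3\log h)$-generated or $\lfloor h^4/2\rfloor$-spread. Theorem 1 turns this gap into the stated one. Appendix C gives the full proof. ∎

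#### 4.1.1 Two Hidden Units

Exact fitting by one ReLU takes polynomial time (Goel et al., 2021). Two already suffice to reach the threshold.

**Theorem 3.** *There is a constant $c$ such that the following holds for every polynomial $s$. Given $N\ge d^{\,1+1/(\log\log d)^c}$ examples in $\mathbb R^d$, it is NP-hard to distinguish datasets that are fit by a sum of two ReLUs from $s(N)$-incompressible datasets. The same holds for datasets in general position if the two ReLUs are replaced by a shallow network of width $O(\log d)$.*

*Proof sketch.* We start from a low-error PCP and represent its local assignments by tables of signed weights. Each subspace asks that one table be supported on assignments whose random color matches an extra bit. A satisfying assignment gives two points, one for each value of the bit, that together meet every subspace. A low-dimensional space that meets many subspaces must contain sparse tables, and these can be decoded into a good assignment. Appendix D gives the full proof. ∎

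### 4.2 Polynomial Time at the Threshold

The number $N$ in these theorems cannot be raised. Suppose the inputs are distinct. For each pair of them, fewer than $d$ values of $p$ make the linear form $\sum_t p^{t-1}x^{(t)}$ agree on the pair. Hence some positive integer $p\le dN^2$ separates all the inputs. Univariate polynomial interpolation in this linear form gives, in polynomial time, a model of size $O(N+d)$ with exactly $N$ parameters.

Shallow ReLU networks come close as well. Matena and Raffel sort the inputs by their last coordinate, whose values they take to be distinct. This holds with high probability for the datasets of Theorem 2. Their units come in pairs, and the second unit of each pair has at most two nonzero incoming weights, counting its bias. Their network therefore has at most $(d+5)\lceil N/(d+1)\rceil$ nonzero weights, which is $(1+o(1))N$ as $d$ and $N/d$ grow.

### 4.3 Relevance to Training Algorithms

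**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm can take each Yes instance of Theorem 2 and return, with probability at least $2/3$, an interpolating network with rational weights of either of these kinds:*

1. *a ReLU network of any depth with fewer than $N$ nonzero weights and biases;*
2. *a shallow ReLU network of width less than $(N-1)/(d+1)$.*

*The same holds for the Yes instances of Theorem 3.*

*Proof.* Take $s(N)=N^2$. Both kinds of network are models of size $O(N)$ with fewer than $N$ parameters, so neither can fit a No instance. We can evaluate a returned network exactly in polynomial time, and this distinguishes the two cases. ∎

The corollary applies to every efficient rule for choosing a zonotope vertex, including local search run for polynomially many steps. Such heuristics may succeed on particular distributions. General position and the existence of a much smaller network are not enough to guarantee that they do.

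## 5 Related Work

Training is known to be NP-hard when the learner must match the size of the best network (Blum and Rivest, 1992; Goel et al., 2021; Froese and Hertrich, 2023). Lee (2026) proves that exact neuron minimization for a given target function is NP-hard. Hardness in general position is considered by Matena and Raffel (2022) for one unit with nonzero loss, and by Myrisiotis (2027) for chains of units under fine-grained hypotheses. Our proofs do not use these results.

Some hardness results allow the learner a larger hypothesis. Alekhnovich et al. (2008) and Khot and Saket (2011) show that two halfspaces are hard to learn with any constant number of halfspaces. The closest precedent is Hirahara (2022), who proves that learning by arbitrary programs is NP-hard with an almost polynomial gap in description length. We owe to that work the idea of masking examples with hidden keys, so that a predictor pays for each key it uses. Here the cost is counted in real parameters, and the lower bound equals the number of examples. Cryptographic hardness results (Klivans and Sherstov, 2009; Daniely and Vardi, 2021) allow larger gaps and approximate fits, but they need average-case assumptions and do not identify an exact threshold.

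Upper bounds for memorization go back to Baum (1988); see also Bubeck et al. (2020) and Madden and Thrampoulidis (2023). Sontag (1997) uses dimension counting to bound memorization from below. Such bounds concern unstructured labels, whereas our labels must be highly compressible whenever the formula is satisfiable.

Meeting a system by a low-dimensional space generalizes graph minrank (Chawin and Haviv, 2023). Guruswami, Ren and Tang (2026) prove strong rank gaps for matrix spaces in characteristic two. The valuation argument in Lemma 8 adapts OpenAI's (2026) reduction to the closest vector problem, which uses power sums of an interpolating polynomial over a function field. We recall that argument from memory and prove what we need from it. Lemma 11 is a variant of an argument of Flanders (1962). Appendix D combines signed tables in the style of Arora et al. (1997) with the sampling argument of Karger, Klein and Tarjan (1995).

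## 6 Conclusion

In the worst case, efficient interpolation requires one parameter per example, even when the inputs are in general position and a far smaller shallow network fits the data. Changing the architecture does not help.

Our results concern exact fits to numbers with polynomially many bits. Some restriction of this kind is unavoidable, because deep networks memorize well-separated inputs with boundedly many labels using $\tilde O(\sqrt N)$ parameters (Vardi et al., 2022). The exponent $\gamma$ that we obtain is small, and our reductions are randomized. We do not settle the widths between $N/(d+1)$ and $2N/(d+1)$, nor whether two units suffice for hardness in general position.

## Appendix A: Mathematical Background

### A.1 Definable Sets

A set is *definable* if it is described by a first-order formula over $(\mathbb R,+,\times,<,\exp)$ with real constants. The graph of every model is definable. This structure is o-minimal (Wilkie, 1996), which gives the following facts (van den Dries, 1998).

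- A definable set is a finite union of $C^1$ manifolds. Its dimension is the largest of theirs and equals its Hausdorff dimension. In particular, it is not a countable union of definable sets of smaller dimension.
- A definable subset of $\mathbb R^\nu$ has empty interior exactly when its dimension is less than $\nu$. It then has measure zero.
- Projections do not increase dimension. If a projection of a definable set $Z$ has dimension at most $e$ and all its fibers have dimension at most $e'$, then $\dim Z\le e+e'$.

We also use the bound of Khovanskii (1991). The zero set in $\mathbb R^V$ of a polynomial of degree at most $6$ in $t_1,\dots,t_V,e^{t_1},\dots,e^{t_V}$ has $2^{O(V^2)}$ connected components, whatever its coefficients.

### A.2 Independent Representatives

Rado's theorem (1942) says that linear subspaces $U_1,\dots,U_e$ contain linearly independent vectors $u_j\in U_j$ exactly when $\dim\sum_{j\in J}U_j\ge|J|$ for every index set $J$.

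### A.3 Sampling a System

**Lemma 5.** *Let $S$ be a random affine subspace of $\mathbb R^n$ that takes finitely many values and never contains $0$. Suppose each linear subspace of dimension at most $C$ meets $S$ with probability at most $1/(2C)$. There is an $M_0=\operatorname{poly}(n,C)$ such that any $M\ge M_0$ independent copies of $S$ form a $C$-spread system with probability at least $0.99$.*

*Proof.* A class with $p$ real parameters whose membership test uses $t$ arithmetic operations and comparisons has VC dimension $O(pt)$ (Goldberg and Jerrum, 1995). A subspace $W$ of dimension at most $C$ is described by $nC$ numbers, and Gaussian elimination decides whether it meets $S$. The events $W\cap S\ne\emptyset$ therefore have polynomial VC dimension. By uniform convergence with error $1/(2C)$, with probability at least $0.99$ every such $W$ meets at most $M/C$ of the copies.

Now let $I$ be nonempty, and let points $w_i\in S_i$ for $i\in I$ span a space of dimension $r$. Then $r\ge1$. If $r\le C$, we have $C|I|/M\le1\le r$. Otherwise $C|I|/M\le C<r$. ∎

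## Appendix B: Proof of Theorem 1

### B.1 The Dataset

Let $q=M+1$, let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^q$, and let $E=[I_n\ \ 0]\in\mathbb R^{n\times q}$. For each *block* $\ell\in\{1,\dots,L\}$ and each *type* $i\in\{1,\dots,M\}$ we create $C$ examples.

The *seed* consists of a key $K_\ell\in\mathbb R^{n\times q}$ for each block, and vectors $\xi_j\in\mathbb R^{n+1}$ and $\eta_j\in\mathbb R^q$ for each example. Let $\nu$ be its total number of coordinates. Example $j$, of block $\ell$ and type $i$, is
$$a_j=\ell e_0+e_i+\frac{\eta_j}{4q},\qquad x_j=\big(R_i\xi_j+(K_\ell+iE)a_j,\ a_j\big),\qquad y_j=b_i^\top\xi_j.$$
The variant for $L=1$ keeps the labels and uses the inputs
$$x_j^\circ=\big(R_i\xi_j+K_1a_j,\ a_j,\ o_i\big),$$
where $o_i$ is the $i$-th standard basis vector of $\mathbb R^M$.

The algorithm draws the seed coordinates independently and uniformly from the grid $2^{-B}\{0,\dots,2^B-1\}$. The precision $B$ is chosen in Section B.5.

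### B.2 A Small Network Exists

Write an input as $x=(x',a)$. If $w_i\in S_i$, the label of each example of block $\ell$ and type $i$ equals
$$w_i^\top(x'-K_\ell a)-i\,w_i^\top Ea.$$
Expand $w_i$ in the generators and expand $i$ in binary. On block $\ell$, the label becomes a sum of $(k+1)(1+\lceil\log_2(M+1)\rceil)$ terms of the form $\mathbb 1[i\in I]\,\psi(x)$. Here $I$ is a set of types and $\psi$ is a linear function that does not depend on $i$.

Let $a^{(0)},\dots,a^{(M)}$ be the coordinates of $a$. On the whole dataset, the indicator that an example has block $\ell$ and type in $I$ equals
$$\mathbb 1\Big[a^{(0)}+\sum_{i\in I}a^{(i)}-\ell-\tfrac12>0\Big]-\mathbb 1\Big[a^{(0)}-\ell-\tfrac12>0\Big].$$
Both affine functions in brackets have absolute value at least $1/4$ on every input. For such a function $\tau$ and a large enough constant $\Lambda$,
$$\mathbb 1[\tau>0]\,\psi=\phi(\Lambda\tau+\psi)-\phi(\Lambda\tau)$$
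on every input. Each term therefore costs four units, which proves (b).

For the variant, a $1$-generated system has points $w,w'$ and a set $I$ with $w\in S_i$ for $i\in I$ and $w'\in S_i$ for $i\notin I$. Write $x^\circ=(x',a,o)$ and consider
$$\phi\Big(w^\top(x'-K_1a)-\Lambda\sum_{i\notin I}o^{(i)}\Big)+\phi\Big(w'^\top(x'-K_1a)-\Lambda\sum_{i\in I}o^{(i)}\Big).$$
The labels are nonnegative. So for large $\Lambda$, on each example one unit outputs the label and the other outputs zero.

### B.3 General Position

Fix $d+1$ examples. The determinant of the vectors $(x_j,1)$ is a polynomial of degree at most $2(d+1)$ in the seed. We show that this polynomial is nonzero, allowing the seed to range over all of $\mathbb R^\nu$.

Set $\xi_j=0$ and $K_\ell=M\ell E$. Then $x_j=(t_jEa_j,a_j)$, where $a_j$ is arbitrary and $t_j=M\ell+i$ identifies the block and type. Let
$$U_j=\{(t_jEa,\ a,\ z):a\in\mathbb R^q,\ z\in\mathbb R\}.$$
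Each $U_j$ has dimension $q+1\ge C$, and at most $C$ examples share a value of $t_j$. Two such spaces with different $t_j$ span $\mathbb R^{d+1}$, because $E$ is surjective. Rado's theorem gives independent vectors $u_j\in U_j$. After a small perturbation and rescaling, their last coordinates equal $1$. Hence the polynomial is nonzero.

By the Schwartz–Zippel lemma, general position fails with probability at most $2^N\cdot2(d+1)\cdot2^{-B}$.

### B.4 No Smaller Model Exists for a Real Seed

Assume that the system is $C$-spread. Let $j$ be an example of type $i$, and let $f_j$ be a definable partial function on $\mathbb R^n\times\mathbb R^q$. We say that $f_j$ *explains* a key $K$ if
$$f_j(R_i\xi+Ka,\ a)=b_i^\top\xi\tag{1}$$
for all $(\xi,a)$ in some nonempty open set. This is a definable condition on $K$.

**Lemma 6.** *Let $T$ be a set of examples from one block, and fix a function $f_j$ for each $j\in T$. The set $\mathcal K$ of keys that are explained by all of these functions has dimension at most $nq-|T|$.*

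*Proof.* Suppose $\mathcal K$ is nonempty and has dimension $e$. The open set in (1) may be taken to be a box $O_j\times A_j$ with rational corners, and there are countably many tuples of such boxes. So for one tuple there is an $e$-dimensional $C^1$ manifold $\mathcal K'\subseteq\mathcal K$ such that (1) holds on $\mathcal K'\times O_j\times A_j$ for every $j\in T$.

For $j\in T$ of type $i$ and for $a\in A_j$, consider the map
$$\Psi_{j,a}:\mathcal K'\times O_j\to\mathbb R^n,\qquad (K,\xi)\mapsto Ka+R_i\xi.$$
The rank of its differential does not depend on $\xi$, and it is lower semicontinuous in $(K,a)$. It is therefore constant near a point where it is largest. By shrinking $\mathcal K'$ and $A_j$ for one $j$ at a time, we make all of these ranks constant.

Fix a point of $\mathcal K'$, and let $\mathcal T\subseteq\mathbb R^{n\times q}$ be the tangent space there. By (1), the label $b_i^\top\xi$ is constant on the fibers of $\Psi_{j,a}$. By the constant rank theorem, these fibers are manifolds whose tangent spaces are the kernels of the differential. Thus, for $\dot K\in\mathcal T$ and any $\dot\xi$,
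$$\dot Ka+R_i\dot\xi=0\quad\Longrightarrow\quad b_i^\top\dot\xi=0.$$
It follows that some $w\in\mathbb R^n$ satisfies $w^\top(\dot Ka+R_i\dot\xi)=b_i^\top\dot\xi$ for all $\dot K\in\mathcal T$ and all $\dot\xi$. Equivalently,
$$w\in S_i\cap(\mathcal Ta)^\perp.\tag{2}$$

Condition (2) is a linear system in $w$ whose coefficients are polynomial in $a$. Outside a proper algebraic set of vectors $a$, its coefficient matrix and augmented matrix both have constant rank. The system is solvable on the open set $A_j$, so these two ranks agree. Therefore, for all $a$ outside a proper algebraic set, $(\mathcal Ta)^\perp$ meets $S_i$ for every type $i$ that occurs in $T$.

At least $|T|/C$ types occur in $T$. Spreading gives $\dim(\mathcal Ta)^\perp\ge|T|/M$ for these $a$. Choose a basis $\bar a_1,\dots,\bar a_q$ of $\mathbb R^q$ among them. The map $\dot K\mapsto(\dot K\bar a_1,\dots,\dot K\bar a_q)$ is injective, so
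$$e=\dim\mathcal T\le\sum_{t=1}^q\dim(\mathcal T\bar a_t)\le q\Big(n-\frac{|T|}{M}\Big)\le nq-|T|.\qquad∎$$

**Lemma 7.** *Fix a model $f$ with $P$ parameters and a set $J$ of $P+1$ examples. Let $\Omega\subseteq\mathbb R^\nu$ be the set of seeds for which some $\theta$ fits all of $J$. Then $\Omega$ has measure zero.*

*Proof.* For $j$ of type $i$, put $f_j(x',a;\theta)=f(x'+iEa,\ a;\theta)$. For the variant, put $f_j(x',a;\theta)=f(x',a,o_i;\theta)$. In both cases, example $j$ is fit exactly when (1) holds at $(\xi_j,a_j)$ with the key of its block.

Let $Z$ be the set of pairs $(\theta,\text{seed})$ that fit $J$. Partition $Z$ into definable sets $Z_T$, where $T\subseteq J$ is the set of $j$ for which $f_j(\cdot\,;\theta)$ explains the key of its block.

We bound $\dim Z_T$ in three steps. First, $\theta$ contributes at most $P$. Second, for fixed $\theta$, Lemma 6 applied to each block confines the keys to a set of codimension at least $|T|$. Third, for fixed $\theta$ and keys, each pair $(\xi_j,\eta_j)$ with $j\in J\setminus T$ lies in a definable set with empty interior. Hence
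$$\dim Z_T\le P+\nu-|T|-|J\setminus T|=\nu-1.$$
The set $\Omega$ is a projection of $Z$, so it has measure zero. ∎

### B.5 Finite Precision

We first bound how often $\Omega$ meets a line parallel to a coordinate axis. Along such a line, all inputs and labels are affine in the free coordinate. Introduce variables for that coordinate, for $\theta$, and for the value of each input and gate on each example of $J$. Add one auxiliary variable $u$ per gate and example. Since $P<N$, the number of variables is at most some $V=\Theta(N(s+d))$.

Each gate other than a step gate is described by equations of degree at most two in the variables and their exponentials. For example, division by $t$ includes the equation $ut=1$, and $t'=\log t$ becomes $t=e^{t'}$. A step gate with argument $t$ either has value $1$ and satisfies $tu^2=1$, or has value $0$ and satisfies $t+u^2=0$.

For each of the at most $2^{Ns}$ outcomes of the step gates, summing squares gives one equation of degree at most six. By Khovanskii's bound, $\Omega$ meets the line in at most $\kappa=2^{O(V^2)}$ intervals, some of which may be points.

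We now follow Koiran (1995). The grid probability of a subinterval of $[0,1]$ exceeds its length by at most $2^{-B}$. Start from the uniform distribution on $[0,1]^\nu$ and replace its coordinates by grid variables one at a time. Each replacement raises the probability of $\Omega$ by at most $\kappa2^{-B}$. By Lemma 7, a grid seed lies in $\Omega$ with probability at most $\nu\kappa2^{-B}$.

There are $2^{O(V^2)}$ choices of a model of size at most $s$ with fewer than $N$ parameters together with a set $J$. Taking $B$ to be a large constant times $V^2$ therefore proves (c). By Section B.3, it also proves (a). All numbers in the dataset have polynomial length. ∎

## Appendix C: Proof of Theorem 2

Let $\Phi$ be a 3CNF formula in $h$ variables with no repeated clauses. By adding unused variables, we may assume that $h$ is large.

Let $\mathcal A$ be the algebra of real functions on $\{0,1\}^h$, with coordinate functions $u_1,\dots,u_h$. For a clause $c$ and an assignment $\sigma$ to its variables, let $1_{c,\sigma}\in\mathcal A$ be the indicator of $\sigma$. Let $\chi_c$ be the indicator that $c$ is violated, and let $\mathcal X$ be the span of the $\chi_c$.

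Let $Q(X)\in\mathcal A[X]$ be the polynomial of degree less than $h$ with $Q(t)=u_t$ for $t=1,\dots,h$. Explicitly,
$$Q(X)=\sum_{t=1}^h(-1)^{h-t}\binom{X-1}{t-1}\binom{X-t-1}{h-t}u_t.$$
For an integer $p\ge0$, the function $Q(p)$ takes integer values of magnitude at most $h(p+h)^h$.

Let $\mathcal F_D$ be the span of the list of functions $Q(p)^j$ with $0\le j\le D$ and $p\in\{0,\dots,hD\}$. By interpolation, it contains $Q(p)^j$ for every real $p$ and $j\le D$. A product of subspaces of $\mathcal A$ means the span of the products of their elements. For fixed $e$, the power $\mathcal F_D^e$ has a spanning list of length $\operatorname{poly}(h,D)$. Note that $1\in\mathcal F_D$ and $1_{c,\sigma}\in\mathcal F_1^3$.

### C.1 One Algebraic Relation

**Lemma 8.** *Let $\Phi$ be unsatisfiable, and let $\mathbb K\supseteq\mathbb R$ be a field. Let $r\ge1$, put $\bar r=hr^2+2r$, and let $\pi\in\mathbb K[X,Y]$ be nonzero with $\deg_Y\pi\le r$. Then, in $\mathbb K\otimes\mathcal A$, the element $1$ lies in the $\mathbb K$-span of*
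$$\chi_c\,Q(p)^j\qquad\text{and}\qquad 1_{c,\sigma}\,Q(p)^j\,\pi(p,Q(p)),\tag{3}$$
*taken over all $c$, all $\sigma$, all real $p$, and $0\le j\le\bar r$.*

*Proof.* Suppose not. Then some $\mathbb K$-linear functional $\mu$ vanishes on (3) and has $\mu(1)=1$. Apply $\mu$ coefficientwise to polynomials in $X$. It then also kills the expressions (3) with $p$ replaced by $X$.

Let $\mathbb F=\mathbb K(X)$. For each $c$ and $\sigma$, define an $\mathbb F$-linear functional on polynomials in $Y$ of degree at most $\bar r$ by
$$\lambda_{c,\sigma}(Y^j)=\mu\big(1_{c,\sigma}Q(X)^j\big).$$
It kills the multiples of $\pi$ of degree at most $\bar r$. So it extends uniquely to a functional on $\mathbb F[Y]$ that kills the ideal $(\pi)$. The sum $\lambda=\sum_\sigma\lambda_{c,\sigma}$ does not depend on $c$, and $\lambda(1)=1$. Also, $\lambda_{c,\sigma}=0$ when $\sigma$ violates $c$.

Let $\pi_0$ and $\pi_{c,\sigma}$ be the monic generators of the largest ideals contained in the kernels of $\lambda$ and $\lambda_{c,\sigma}$. They all divide $\pi$. The polynomial $\pi_0$ is nonconstant, and it divides $\prod_\sigma\pi_{c,\sigma}$ for each $c$. Fix a root $\zeta$ of $\pi_0$ in an algebraic closure $\overline{\mathbb F}$. For each clause $c$, choose $\sigma=\sigma(c)$ with $\pi_{c,\sigma}(\zeta)=0$. This assignment satisfies $c$, since the violating assignment has $\pi_{c,\sigma}=1$.

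For each $t\in\{1,\dots,h\}$, fix a valuation $\operatorname{ord}_t$ on $\overline{\mathbb F}$ that extends the order of vanishing at $X=t$. We claim that
$$\operatorname{ord}_t\big(\zeta-\sigma(c)_t\big)>0\quad\text{whenever $u_t$ occurs in $c$.}\tag{4}$$
The elements $\zeta$ and $\zeta-1$ cannot both have positive order. So (4) implies that the assignments $\sigma(c)$ agree on shared variables. Together they satisfy $\Phi$, which is a contradiction.

To prove (4), write $\sigma=\sigma(c)$ and $\rho=\deg\pi_{c,\sigma}$, so that $1\le\rho\le r$. Let $U$ be the matrix of multiplication by $Y-\sigma_t$ on $\mathbb F[Y]/(\pi_{c,\sigma})$ in the basis $1,\dots,Y^{\rho-1}$. It has $\zeta-\sigma_t$ as an eigenvalue. Define
$$G_e=\Big(\lambda_{c,\sigma}\big(Y^{a+b}(Y-\sigma_t)^e\big)\Big)_{0\le a,b<\rho},$$
so that $G_e=G_0U^e$.

A nonzero null vector of $G_0$ would give a polynomial of degree less than $\rho$ that generates an ideal inside the kernel of $\lambda_{c,\sigma}$. Hence $G_0$ is invertible. Its $(a,b)$ entry is a polynomial in $X$ of degree at most $h(a+b)$, so $\deg\det G_0\le h\rho(\rho-1)<hr^2$.

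Take $e=hr^2$. Since $a+b+e\le\bar r$, the entries of $G_e$ are
$$\mu\big(1_{c,\sigma}\,Q(X)^{a+b}\,(Q(X)-Q(t))^e\big).$$
These are polynomials divisible by $(X-t)^e$. By Cramer's rule, every entry of $U^e=G_0^{-1}G_e$ has positive order at $t$. Every eigenvalue of $U^e$ then has positive order, as one sees from an eigenvector coordinate of least order. In particular $(\zeta-\sigma_t)^e$ has positive order, which proves (4). ∎

### C.2 Eliminating a Variable

Powers of a single value $Q(p)$ would give a rank gap smaller than their bit length. That would not help, because the network in Theorem 1 pays for every bit. We therefore use two values at once.

Say that a subspace $\mathcal N\subseteq\mathcal A$ has *$(l,r)$-relations* if, for all real $p_1,\dots,p_l$, there is a nonzero real polynomial $\pi$ of degree at most $r$ in each variable with $\pi(Q(p_1),\dots,Q(p_l))\in\mathcal N$. For $l=0$ this means that $1\in\mathcal N$.

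**Lemma 9.** *Let $\Phi$ be unsatisfiable and let $l\in\{1,2\}$. If $\mathcal N$ has $(l,r)$-relations, then $\mathcal F_{r'}^5(\mathcal N+\mathcal X)$ has $(l-1,r')$-relations. Here $r'=r\Delta$, where $\Delta$ is the length of the spanning list of $\mathcal F^4_{\bar r+r}$, so $r'=\operatorname{poly}(h,r)$.*

*Proof.* Let $l=2$ and fix $p_1$. Modulo $\mathcal N$, the vectors $Q(p_1)^aQ(X)^b$ with $a,b\le r$ are the columns of a matrix with entries in $\mathbb R[X]$. These columns are dependent at every real $X$, so they are dependent over $\mathbb R(X)$. Clearing denominators gives a nonzero $\pi\in\mathbb R[Z,X,Y]$, of degree at most $r$ in each of $Z$ and $Y$, such that
$$\pi(Q(p_1),p,Q(p))\in\mathcal N\quad\text{for every real }p.$$

Apply Lemma 8 with $\mathbb K=\mathbb R(Z)$. The elements (3) are polynomials in $Z$ of degree at most $r$ with coefficients in $\mathcal F^4_{\bar r+r}$. Choose among them a $\mathbb K$-independent family $F_1,\dots,F_e$ whose span contains $1$. Then $e\le\Delta$, and Cramer's rule gives an identity
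$$\pi'(Z)=\sum_{t=1}^e\gamma_t(Z)F_t(Z)$$
in $\mathcal A[Z]$. Here $\pi'\ne0$, and $\pi'$ and the $\gamma_t$ are real polynomials of degree at most $r\Delta$.

Substitute $Z=Q(p_1)$. Since $r'\ge\bar r$, each term on the right lies in $\mathcal F_{r'}^2\mathcal X$ or in $\mathcal F_{r'}^5\mathcal N$. Thus $\pi'$ is the required relation.

For $l=1$, use the same argument without $Z$ and with $\mathbb K=\mathbb R$. ∎

### C.3 A Rank Gap

**Lemma 10.** *In polynomial time we can compute rational equations for an affine space $\mathcal M$ of real matrices, with $0\notin\mathcal M$, that has the following properties. If $\Phi$ is satisfiable, then $\mathcal M$ contains a matrix $v\beta^\top$ in which the entries of $\beta$ are integers of $O(h^3\log h)$ bits. Otherwise, every matrix in $\mathcal M$ has rank greater than $h^4$.*

*Proof.* Let $r=h^2$, and let $D=\operatorname{poly}(h)$ be the result of applying the map $r\mapsto r'$ twice. Consider the linear functionals $\mu$ on $\mathcal A$ that have $\mu(1)=1$ and vanish on $\mathcal F_D^{10}\mathcal X$. Let $\mathcal M$ consist of their matrices $(\mu(fg))_{f,g}$, where $f$ and $g$ run over the spanning lists of $\mathcal F_D^{10}$ and $\mathcal F_r^2$. The entry with $f=g=1$ equals $1$, so $0\notin\mathcal M$.

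To compute $\mathcal M$, it suffices to find all linear relations among the polynomially many functions $fg$ and $f\chi_c$. These relations form the kernel of their Gram matrix. Each Gram entry is a sum over $\{0,1\}^h$ of a product of powers of boundedly many affine forms, with polynomially bounded exponents. A bounded number of forms has polynomially many such mixed moments. We compute them all by adding the variables one at a time and using the binomial theorem.

If $\Phi$ is satisfiable, let $\mu$ be evaluation at a satisfying assignment $u^*$. Its matrix is $v\beta^\top$ with $v_f=f(u^*)$ and $\beta_g=g(u^*)$. Each $\beta_g$ is an integer of magnitude at most $\big(h(h^3+h)^h\big)^{2h^2}$.

Now suppose that $\Phi$ is unsatisfiable and that the matrix of some $\mu$ has rank at most $h^4$. The space
$$\mathcal N=\{g\in\mathcal F_r^2:\mu(fg)=0\text{ for all }f\in\mathcal F_D^{10}\}$$
has codimension less than $(r+1)^2$ in $\mathcal F_r^2$. It therefore has $(2,r)$-relations. Two applications of Lemma 9 give $1\in\mathcal F_D^{10}(\mathcal N+\mathcal X)$. But $\mu$ vanishes on this space, which contradicts $\mu(1)=1$. ∎

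### C.4 From Matrices to a System

Let $C=\lfloor h^4/2\rfloor$. Let $z$ be a vector with one entry per matrix column, with entries drawn independently and uniformly from $\{1,\dots,2C^2\}$. Define
$$S_z=\{(H,Hz):H\in\mathcal M\}.$$
This affine subspace avoids the origin and lies in a space of dimension $n=\operatorname{poly}(h)$.

**Lemma 11.** *If $\Phi$ is unsatisfiable, then each linear subspace $W$ of dimension at most $C$ meets $S_z$ with probability at most $1/(2C)$.*

*Proof.* Let $W_0$ and $W_1$ be the projections of $W$ to the matrix part and the vector part. We may assume that $W_0\cap\mathcal M$ is nonempty. Write it as $H_0+\operatorname{span}(H_1,\dots,H_e)$, where $e<C$ because $0\notin\mathcal M$.

Let a bar denote reduction modulo $W_1$. If $W$ meets $S_z$, then
$$\bar H_0z\in\operatorname{span}(\bar H_1z,\dots,\bar H_ez).$$
Let $\rho\le e$ be the largest dimension of this span over all real $z$.

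Suppose first that the matrix with columns $\bar H_0z,\dots,\bar H_ez$ has rank $\rho+1$ for some real $z$. Then one of its minors is a nonzero polynomial in $z$ of degree $\rho+1\le C$. This minor vanishes whenever $W$ meets $S_z$, and the Schwartz–Zippel lemma gives the bound $C/(2C^2)$.

Otherwise, that matrix always has rank at most $\rho$. After reordering, $\bar H_1z,\dots,\bar H_\rho z$ are independent on a nonempty open set. On this set there are smooth functions $\tau_t$ such that
$$H(z)=H_0+\sum_{t=1}^{\rho}\tau_t(z)H_t\in\mathcal M\qquad\text{satisfies}\qquad \bar H(z)z=0.$$
Differentiating in any direction $\dot z$ shows that $\bar H(z)\dot z$ lies in the span of $\bar H_1z,\dots,\bar H_\rho z$. Thus $\operatorname{rank}H(z)\le\rho+\dim W_1<2C\le h^4$, which contradicts Lemma 10. ∎

If $\Phi$ is satisfiable, then $S_z$ contains $(v\beta^\top,(\beta^\top z)v)$. The integer $\beta^\top z$ has magnitude less than $2^{k-1}$ for some $k=O(h^3\log h)$. Every list of these subspaces is therefore $k$-generated, with
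$$g_0=(v\beta^\top,-2^{k-1}v),\qquad g_t=(0,2^{t-1}v)\quad(1\le t\le k).$$

### C.5 Choice of Parameters

Let $M$ be a fixed power of $h$, depending only on $\alpha$, with $M\ge\max\{M_0,n,C\}$ and $M^{\alpha-1}\ge C$. Draw $M$ copies of $S_z$. Put
$$d=n+M+1\le3M,\qquad N=\lceil d^\alpha\rceil\ge CM,\qquad L=\Big\lceil\frac{N}{CM}\Big\rceil\le\frac{2N}{CM}.$$
Apply Theorem 1 with size bound $s(N)$, and keep $N$ of the examples. General position, incompressibility and being fit by a given network all pass to subsets.

If $\Phi$ is unsatisfiable, then Lemmas 5 and 11 and Theorem 1 give a No instance with probability at least $0.97$.

If $\Phi$ is satisfiable, the dataset is in general position with probability at least $0.99$. It is fit by a shallow network whose number of weights and biases is
$$O(dLk\log M)=O\Big(\frac{Nk\log M}{C}\Big)=O\Big(\frac{N\log^2h}{h}\Big).$$
The number $N$ is bounded by a power of $h$ that depends only on $\alpha$. So for large $h$ this count is at most $N^{1-\gamma}$, with $\gamma=\gamma(\alpha)>0$. ∎

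## Appendix D: Proof of Theorem 3

We use the PCP of Dinur, Harsha and Kindler (2015, Theorem 5.1) in the following form. There is a constant $c_0$ and a polynomial-time reduction from 3CNF formulas of size $h$ to constraint satisfaction problems with these properties.

- Each constraint $c$ involves at most $\kappa=O(\log\log h)$ variables and comes with the list $\Sigma_c$ of its satisfying assignments.
- If the formula is satisfiable, some assignment satisfies every constraint.
- Otherwise, no assignment satisfies more than a fraction $\delta=h^{-1/(\log\log h)^{c_0}}$ of the constraints.

The lists have polynomial length because their verifier is a projection verifier: one answer of $O(\log h)$ bits determines the others. Put $C=\lfloor\delta^{-1/(5\kappa)}/2\rfloor$, which is at least $4$ for large $h$.

### D.1 The Subspaces

A vector $w$ has a coordinate $w(c,\sigma,c',\sigma',b)$ for each bit $b$, each pair of constraints $c,c'$, and each pair $\sigma\in\Sigma_c$, $\sigma'\in\Sigma_{c'}$ that agree on shared variables. Abbreviate $w(c,\sigma,c,\sigma,b)$ to $w(c,\sigma,b)$. Let $\mathcal L$ be the linear space defined by
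$$\sum_\sigma w(c,\sigma,c',\sigma',b)=w(c',\sigma',b)\qquad\text{for all }c,c',\sigma',b.\tag{5}$$
We call the vector $w(c,\sigma,\cdot,\cdot,b)$ the *$(c,\sigma,b)$-slice* of $w$.

Choose a constraint $c$ and a coloring $\omega:\Sigma_c\to\{0,1\}$ uniformly at random. Let $S_{c,\omega}$ consist of the $w\in\mathcal L$ that satisfy $\sum_{\sigma,b}w(c,\sigma,b)=1$ and whose $(c,\sigma,b)$-slice vanishes whenever $b\ne\omega(\sigma)$. This affine subspace avoids the origin.

Suppose an assignment $u^*$ satisfies every constraint. For each bit $b$, let $w^b$ be the indicator of the coordinates $(c,u^*|_c,c',u^*|_{c'},b)$ over all $c,c'$. Then $S_{c,\omega}$ contains $w^b$ for $b=\omega(u^*|_c)$. So every list of these subspaces is $1$-generated, with $g_0=w^0$ and $g_1=w^1-w^0$.

### D.2 Decoding

**Lemma 12.** *If the formula is unsatisfiable, then each linear subspace $W$ of dimension at most $C$ meets $S_{c,\omega}$ with probability at most $1/(2C)$.*

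*Proof.* We may assume that $W\subseteq\mathcal L$. Let $\operatorname{supp}_c(w)$ be the set of $\sigma$ for which some $(c,\sigma,b)$-slice of $w$ is nonzero. Call $c$ *good* if some $w\in W$ has $|\operatorname{supp}_c(w)|\le8C^2$ and has $w(c,\sigma,b)\ne0$ for some $\sigma$ and $b$.

We first show that a constraint that is not good rarely contributes. Fix $c$ and $b$, and reveal the colors $\omega(\sigma)$ in a fixed order. Maintain a subspace, initially $W$. Whenever $\omega(\sigma)\ne b$, restrict it to the vectors whose $(c,\sigma,b)$-slice vanishes. Call $\sigma$ *live* if, just before its color is revealed, some vector in the current subspace has a nonzero $(c,\sigma,b)$-slice.

Each live $\sigma$ with color different from $b$ lowers the dimension, so there are at most $C$ of them. Whether $\sigma$ is live depends only on earlier colors. Hence the expected number of live $\sigma$ with color $b$ is also at most $C$.

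A vector $w\in W\cap S_{c,\omega}$ stays in the current subspace throughout. So its $(c,\sigma,b)$-slice can be nonzero only if $\sigma$ is live and has color $b$. Sum over both values of $b$ and apply Markov's inequality. Except with probability $2C/(8C^2)=1/(4C)$, every such $w$ has $|\operatorname{supp}_c(w)|\le8C^2$. Thus, if $c$ is not good, $W$ meets $S_{c,\omega}$ with probability at most $1/(4C)$.

It remains to show that the fraction $\epsilon$ of good constraints is at most $1/(4C)$. For a variable $t$, define
$$\operatorname{val}_t(w)=\{\sigma'_t:\ t\text{ occurs in }c'\text{ and }w(c',\sigma',b)\ne0\text{ for some }c',b\}.$$
Let $\Gamma_t$ be the union of the sets $\operatorname{val}_t(w)$ over all $w\in W$ with $|\operatorname{val}_t(w)|\le8C^2$. These vectors lie in the span of at most $C$ of them. The value set of a linear combination lies in the union of the value sets of its terms. Hence $|\Gamma_t|\le8C^3$.

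Let $c$ be good with witness $w$, and let $t$ occur in $c$. If $w(c',\sigma',b)\ne0$, then (5) gives a $\sigma\in\operatorname{supp}_c(w)$ that agrees with $\sigma'$ on shared variables. Therefore $|\operatorname{val}_t(w)|\le8C^2$, and so $\operatorname{val}_t(w)\subseteq\Gamma_t$. Consequently, any $\sigma\in\Sigma_c$ with $w(c,\sigma,b)\ne0$ takes all of its values from the lists $\Gamma_t$.

Assign each variable an independent uniform value from its list, or an arbitrary value if the list is empty. Each good constraint is satisfied with probability at least $(2C)^{-3\kappa}$. Hence
$$\epsilon\le\delta\,(2C)^{3\kappa}\le(2C)^{-2\kappa}\le\frac1{4C}.\qquad∎$$

### D.3 Choice of Parameters

Let $n=\operatorname{poly}(h)$ be the number of coordinates of $w$. Draw $M=\max\{M_0,n,C,h\}$ copies of $S_{c,\omega}$, and apply Theorem 1 with $L=1$ and size bound $s(N)$, where $N=CM$.

If the formula is unsatisfiable, Lemmas 5 and 12 show that the system is $C$-spread with probability at least $0.99$. Either version of the dataset is then $s(N)$-incompressible with probability at least $0.99$.

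If the formula is satisfiable, the system is $1$-generated. The variant dataset is then fit by a sum of two ReLUs, and the dataset in general position is fit by a shallow network of width $O(\log M)$.

In both versions the input dimension $d$ satisfies $h\le M\le d\le4M\le\operatorname{poly}(h)$. For large $h$ and a suitable constant $c$, it follows that
$$\frac Nd\ \ge\ \frac C4\ \ge\ d^{\,1/(\log\log d)^c}.\qquad∎$$
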